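# Birth or death in a neighborhood buys a square root: relaxation times of RJMCMC point process samplers

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ortner, Descombes and Zerubia added to the Geyer and Møller sampler a move that creates a point near an existing one, or deletes one end of a uniformly chosen pair of neighbors. We determine what this move gains, for samplers made of births and deaths only.

For Markov point processes with activity $\beta$ and bounded interaction mass, we bound the relaxation time from both sides, for an arbitrary neighborhood relation. When the total activity times the proposal volume is at least one, the bounds match up to constants and a factor $K$. This factor equals 1 for Poisson targets and is bounded for weak interactions.

Suppose moreover that $\beta$ is continuous on a connected window and comparable to its local averages. The relaxation time is then of order $\|\beta\|_\infty$ without the move and $\|\beta\|_2$ with it. It drops to $\|\beta\|_1$ if the deleted point is chosen uniformly instead of through a pair. For Poisson targets at high intensity, we also find the exact constant.

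**Key-words:** RJMCMC, point process sampler, birth or death in a neighborhood, spectral gap, Hardy inequality

## Introduction

In object detection, the activity of the target point process is concentrated on a small part of the image, so most uniformly proposed births are wasted. Ortner, Descombes and Zerubia [13] therefore mixed the kernel of Geyer and Møller [4] with *birth or death in a neighborhood*. They proved geometric ergodicity, without comparing rates, and observed an acceleration on inhomogeneous Poisson processes.

Their death step picks a pair of neighbors and then one of its ends. This choice drives their drift argument, because the number of pairs grows quadratically. We ask how much acceleration it gives, and whether it is the right choice.

Informally, the answer is the following. Where the activity $\beta$ is above its mean, the uniform move renews a point every $\beta$ iterations or so. The pair move renews it every $\|\beta\|_1+\|\beta\|_2^2/\beta$ iterations. The slowest points of the mixture thus lie on the slopes of the activity, at the level $\beta=\|\beta\|_2$. The difficulty is to exclude slower modes caused by configurations in which points have few neighbors or none.

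The closest earlier results are of three kinds:

- Liu [11] showed that the relaxation time of the independence sampler is the supremum of the importance ratio. Our $L^\infty$ bound is its point process counterpart.
- Spectral gaps are known for the continuous time Glauber dynamics, in which each point dies at rate one. See [1], [7], [8], and [5], [9] for recent advances. A direct comparison with these rates does not detect the neighborhood move, whose rates vanish at isolated points.
- Moves that copy one particle and delete another give target-independent rates in mean field limits, see [12] and the teleporting walkers of [10]. Algorithm C below is in this spirit.

To our knowledge, the order of the relaxation time of the sampler of [13] was unknown, even for Poisson targets.

Our proof uses the duality argument of Helffer and Sjöstrand [6], developed for birth-death chains in [2] and for Gibbs point processes in [3]. It also uses the coercivity identity of [7], [8]. We keep the second order term of that identity, which is discarded when one bounds the Glauber gap. Through Hardy inequalities on configuration space, this term pays for the missing neighbors.

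## 1 Notations

| Symbol | Meaning |
|---|---|
| $S,\ \nu$ | Borel subset of a Euclidean space or torus, with an atomless probability measure |
| $n,\ n_U$ | number of points of the configuration $x$ in $S$, in $U$ |
| $\beta$ | bounded activity; $\beta(U)=\int_U\beta\,d\nu$; norms are those of $L^p(\nu)$ |
| $N$ | $\beta(S)=\Vert\beta\Vert_1$, assumed to be at least 1 |
| $\sim,\ V(v)$ | symmetric measurable relation used by the sampler, neighborhood of $v$ |
| $a$ | proposal volume: $a>0$ and $\nu(V(v))\le a$ for all $v$ |
| $d_v,\ s$ | number of points of $x$ in $V(v)$, number of related pairs of $x$ |
| $m(v),\ M$ | $\beta(V(v))$ and $\int\beta m\,d\nu$ |
| $D_vf(x)$ | $f(x\cup v)-f(x)$ |

Suprema and infima over $v$ are essential, and are taken on $\{\beta>0\}$.

## 2 Point process framework

The target $\pi$ has a density $h$ with respect to the Poisson process of intensity $\nu$, with $h(x\cup v)=\lambda(x,v)h(x)$. We use repeatedly the Georgii–Nguyen–Zessin formula

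$$E\sum_{u\in x}F(x\setminus u,u)=E\int F(x,u)\lambda(x,u)\,\nu(du).\tag{GNZ}$$

**Condition 1.** *There are $\delta>0$, $\varepsilon\ge0$ and a symmetric measurable interaction relation, with neighborhoods $I(u)$, such that whenever $h(x)>0$,*

$$\lambda(x,u)=\lambda(x\cap I(u),u)\le\beta(u),\qquad \lambda(\emptyset,u)\ge\delta\beta(u),\qquad \beta(I(u))\le\varepsilon .$$

The interaction relation need not be related to $\sim$. Hard core, Strauss and area-interaction processes are covered. A Poisson target has $\lambda=\beta$, $\delta=1$ and $\varepsilon=0$.

Let $\mathcal G(g)=E\int\lambda\,(D_ug)^2\,d\nu$ be the Glauber form, and let $\tau_0=\sup \operatorname{Var}g/\mathcal G(g)$. We put

$$K=1+\varepsilon\tau_0 .$$

If $\varepsilon<1$, then $K\le1/(1-\varepsilon)$. This is the bound of [8], which we recover in section 5. For repulsive pair potentials, [5], [7] and [9] bound $\tau_0$ beyond this range.

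## 3 Three samplers

### 3.1 Algorithms

Each kernel proposes a birth or a death with probability $\frac12$, and does nothing if the move is impossible. With $n,s,d_v$ evaluated at $x$, the birth $x\to x\cup v$ is accepted with probability $\min(1,R)$. The reverse death is accepted with probability $\min(1,1/R)$.

**Algorithm A** [4]. *A birth draws $v$ from $\nu$. A death picks a point uniformly. Green's ratio is $R=\lambda/(n+1)$.*

**Algorithm B** [13]. *With probability $1-p$, do a step of A. Otherwise:*

- **Birth:** *pick $u\in x$ uniformly, and draw $v$ from $a^{-1}\mathbf 1_{V(u)}\nu$. Any missing mass is a rejection.*
- **Death:** *pick a related pair uniformly, then one of its two ends.*

*Green's ratio for this move is $R=\lambda na/(2s+2d_v)$.*

This is formula (38) of [13]. The volume $a$ appears inverted in the toy example of that report.

**Algorithm C.** *Proceed as in B, except that the neighborhood death picks a point uniformly and does nothing if it is isolated. Green's ratio is $R=\lambda na/((n+1)d_v)$.*

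We fix $0<p<1$. None of the proposals uses $\beta$.

### 3.2 Relaxation time

The probability of going from $x\cup v$ to $x$ is $c(x,v)=\frac12c_0$ for A, and $c=\frac{1-p}2c_0+\frac p2c_X$ for $X\in\{\mathrm B,\mathrm C\}$, where

$$c_0=\frac1{\max(n+1,\lambda)},\qquad c_{\rm B}=\frac{d_v}{\max(2s+2d_v,\ na\lambda)},\qquad c_{\rm C}=\frac{d_v}{\max((n+1)d_v,\ na\lambda)} .$$

The last two are zero if $d_v=0$. By reversibility and (GNZ), the Dirichlet form of the chain is

$$\mathcal E(f)=E\int\lambda(x,v)\,c(x,v)\,(D_vf)^2\,\nu(dv).$$

The relaxation time is $\tau=\sup_{f\in L^2(\pi)}\operatorname{Var}f/\mathcal E(f)$. It is the inverse spectral gap, and $2\tau-1$ is the worst integrated autocorrelation time.

## 4 Properties

From now on, $C$ denotes a constant that depends only on $\varepsilon,\delta,p$.

### 4.1 Arbitrary activities and relations

With the convention that a fraction is infinite when $m=0$, define

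$$t_{\rm B}=\min\Big\{\beta,\ \frac{M+Na\beta}{m}\Big\},\qquad t_{\rm C}=\min\Big\{\beta,\ \frac{Na\beta}{m}\Big\}.$$

**Proposition 1.** *Under Condition 1, $\|\beta\|_\infty/C\le\tau_{\rm A}\le CK\|\beta\|_\infty$. For $X\in\{\mathrm B,\mathrm C\}$,*

$$\frac1C\Big(N+\sup_{a\beta\ge1}t_X\Big)\le\tau_X\le CK\Big(N+\sup t_X+\sup\frac{\beta}{1+m}\Big).\tag{1}$$

*In particular, if $Na\ge1$ and $T_X=N+\sup t_X$, then $T_X/C\le\tau_X\le CK\,T_X$.*

### 4.2 Regular activities

**Condition 2.** *$S$ is connected, $\nu$ charges its nonempty open sets, $\beta$ is continuous and positive, and $\kappa^{-1}\beta\le m/a\le\kappa\beta$ for some $\kappa\ge1$.*

The activity may have any number of modes, of any heights.

**Proposition 2.** *Under Conditions 1 and 2,*

$$\frac{\|\beta\|_2}{C\kappa^2}\le\tau_{\rm B}\le CK\kappa\,\|\beta\|_2\quad\text{if }a\|\beta\|_2\ge1,$$

$$\frac{\|\beta\|_1}{C}\le\tau_{\rm C}\le CK\kappa\,\|\beta\|_1\quad\text{if }a\|\beta\|_1\ge1 .$$

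Since $\|\beta\|_2/N\le(\|\beta\|_\infty/N)^{1/2}$, Algorithm B pays at most the square root of the price that Algorithm A pays for inhomogeneity.

### 4.3 Exact constants

Let the target be Poisson with $\beta=Nw$, where $w$ is a fixed probability density with $0<\inf w\le\sup w<\infty$. Put $\bar w(v)=a^{-1}\int_{V(v)}w\,d\nu$ and $q=\int w\bar w\,d\nu$. Define

$$\gamma_{\rm A}=\frac1{\max(1,w)},\qquad \gamma_{\rm B}=(1-p)\gamma_{\rm A}+\frac{p\,\bar w}{\max(q,w)},\qquad \gamma_{\rm C}=(1-p)\gamma_{\rm A}+p\min\Big(1,\frac{\bar w}w\Big).$$

**Proposition 3.** *For each of the three algorithms, with $w,\sim,a,p$ fixed,*

$$\lim_{N\to\infty}\frac{\tau_X}{N}=\frac2{\inf\gamma_X}.$$

**Corollary.** *Let $S$ be a flat torus with its uniform measure. Let $w$ be continuous and positive, with $\|w\|_2\ge2$. Let the neighborhoods be the balls of radius $r$, and $a$ their volume. As $N\to\infty$ and then $r\to0$:*

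1. *$\tau_{\rm A}/\|\beta\|_\infty\to2$.*
2. *$\tau_{\rm B}/\|\beta\|_2\to2$ if $p=\frac12$, and the limit is strictly larger for every other $p$.*
3. *$\tau_{\rm C}/\|\beta\|_1\to 2/\big(p+(1-p)/\sup w\big)$.*

### 4.4 Comments

The value $p=\frac12$, used without optimization in the experiments of [13], is therefore the unique optimum in this regime.

For a Poisson target, any reversible chain that changes $n$ by at most one per step has $\tau\ge2\|\beta\|_1$, as the test function $n$ shows. Algorithm C approaches this bound when $p$ is close to 1.

Using a further reversible kernel, such as translations, with probability $\theta$ multiplies our upper bounds by at most $1/(1-\theta)$. The lower bounds concern Algorithms A, B and C as stated.

## 5 Proof: reduction to one location

Let $\rho(v)=E\lambda(x,v)$. Let $\pi_v=\lambda(\cdot,v)\pi/\rho(v)$ be the reduced Palm distribution, whose conditional intensity is $\lambda(x\cup v,\cdot)$. Write $E_v$ and $\mathcal G_v$ for its expectation and its Glauber form.

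For a function $W\ge0$ of the configuration, define

$$Q_v(g)=E_v[g^2]+\mathcal G_v(g),\qquad [W]_v=\sup_{g\text{ bounded}}\frac{E_v[Wg^2]}{Q_v(g)} .$$

The quantity $[W]_v$ is monotone, homogeneous and subadditive in $W$, and $[1]_v\le1$.

**Lemma 1.** *We have $1/\tau\le\inf_vE_v[c(\cdot,v)]$. If $[1/c(\cdot,v)]_v\le H$ for almost every $v$ with $\rho(v)>0$, then $\tau\le KH$.*

**Proof.** Suppose that $E_v[c(\cdot,v)]\le\gamma$ on a set $U$ with $\rho(U):=\int_U\rho\,d\nu>0$. Then $\mathcal E(n_U)\le\gamma\rho(U)$. Also $\operatorname{Var}n_U\ge\rho(U)-\rho(U)^2$, because $n_U^2\ge n_U$. Shrinking $U$ gives the first claim.

For the second claim, let $L\ge0$ be the self-adjoint operator of the closed Markovian form $\mathcal G$. By (GNZ), every bounded $g$ is in its domain, and

$$Lg(x)=\sum_{u\in x}D_ug(x\setminus u)-\int D_ug(x)\,\lambda(x,u)\,\nu(du).$$

The resolvent preserves boundedness, so bounded functions form a core. The kernel of $L$ consists of the constants, since any configuration can be emptied point by point.

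Let $L_v$ be the corresponding operator for $\pi_v$. Subtracting the displayed formula at $x$ from the same formula at $x\cup v$ gives

$$D_vLg=(1+L_v)D_vg+\int\big(\lambda(x,u)-\lambda(x\cup v,u)\big)D_ug\ \nu(du).$$

Multiply by $\lambda(x,v)D_vg$ and integrate. We obtain the coercivity identity

$$E(Lg)^2=\int Q_v(D_vg)\,\rho(v)\,\nu(dv)+E\iint k_x(u,v)\,D_ug\,D_vg\ \nu(du)\nu(dv),$$

where $k_x(u,v)=\lambda(x,v)\big(\lambda(x,u)-\lambda(x\cup v,u)\big)$.

This kernel is symmetric, and $|k_x(u,v)|\le\lambda(x,v)\beta(u)\mathbf 1_{I(v)}(u)$. The last term of the identity is therefore at most $\varepsilon\mathcal G(g)$ in absolute value. Hence

$$\mathcal G(g)\le\int Q_v(D_vg)\,\rho\,d\nu\le E(Lg)^2+\varepsilon\mathcal G(g).\tag{2}$$

If $\varepsilon<1$, the spectral theorem now gives $\tau_0\le1/(1-\varepsilon)$. In general we may assume $\tau_0<\infty$. Then $\mathcal G(g)\le\tau_0E(Lg)^2$, so the middle term of (2) is at most $K\,E(Lg)^2$.

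For centered $f\in L^2(\pi)$, the Cauchy–Schwarz inequality yields

$$E[f\,Lg]^2=\Big(E\int\lambda\,D_vf\,D_vg\,d\nu\Big)^2\le\mathcal E(f)\int E_v\Big[\frac{(D_vg)^2}{c(\cdot,v)}\Big]\rho\,d\nu\le HK\,\mathcal E(f)\,E(Lg)^2 .$$

As $\tau_0<\infty$, the functions $Lg$ with $g$ bounded are dense among centered functions. Letting $Lg\to f$ gives $\operatorname{Var}f\le HK\,\mathcal E(f)$. ∎

## 6 Proof: Hardy inequalities

In this section, $E',\lambda',\mathcal G',Q'$ and $[\cdot]$ refer either to $\pi$ or to some $\pi_v$. In both cases $\lambda'\le\beta$. All test functions $g$ are bounded.

### 6.1 Removing points

By (GNZ) and the inequality $g(x\cup u)^2\le2g(x)^2+2(D_ug)^2$, every $\psi\ge0$ satisfies

$$E'\Big[g^2\sum_{u\in x}\psi(x\setminus u,u)\Big]\le2E'\Big[g^2\!\int\psi(x,u)\beta(u)\,\nu(du)\Big]+2E'\!\int\psi\,\lambda'(D_ug)^2\,d\nu .\tag{3}$$

**Lemma 2.** *Let $\beta(U)\le b$. Let $\omega$ take values in $[0,1]$ and be nonincreasing under the addition of points. Then*

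$$E'[\omega g^2]\le e^{2b}\Big(E'[\omega g^2;\,n_U=0]+2E'\!\int_U\lambda'(D_ug)^2\,d\nu\Big).$$

**Proof.** Put $\alpha_j=E'[\omega g^2;\,n_U=j]$ and $e_j=E'[\int_U\lambda'(D_ug)^2d\nu;\,n_U=j]$. Apply (3) to $\psi(x,u)=\mathbf 1_U(u)\,\omega(x)\,\mathbf 1\{n_U(x)=j-1\}$. This gives $j\alpha_j\le2b\,\alpha_{j-1}+2e_{j-1}$. By induction,

$$\alpha_j\le\frac{(2b)^j}{j!}\alpha_0+2\sum_{i<j}\frac{(2b)^{j-1-i}}{(j-1-i)!}\,e_i .$$

Summing over $j$ ends the proof. ∎

### 6.2 Four estimates

**Lemma 3.** *For every measurable $U\subseteq S$,*

- **(a)** $[n]\le2N$,
- **(b)** $[\,n\mathbf 1\{n>4N\}\,]\le8$,
- **(c)** $[\,1/(n_U+2)\,]\le C/(1+\beta(U))$,
- **(d)** $[\,s\,\mathbf 1\{n\le4N\}/(n_U+2)\,]\le C\big(N+M/(1+\beta(U))\big)$.

**Proof of (a) and (b).** Taking $\psi=1$ in (3) gives

$$E'[(n-2N)g^2]\le2\mathcal G'(g),$$

which implies (a). Now apply this inequality to $\chi g$, with $\chi=\min(1,(n/N-3)_+)$. Since $|D_u\chi|\le1/N$, we have $\mathcal G'(\chi g)\le2\mathcal G'(g)+2E'[g^2]/N\le2Q'(g)$. Finally, $(n-2N)\chi^2\ge\frac n2\mathbf 1\{n>4N\}$, which gives (b).

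**Proof of (c).** Let $\omega=1/(n_U+2)$. We use $2yz\le\theta y^2+z^2/\theta$ with $\theta=(n_U+1)/(n_U+2)$:

$$(D_ug)^2\ge\frac{g(x)^2}{n_U(x)+2}-\frac{g(x\cup u)^2}{n_U(x)+1}.$$

Integrate against $\lambda'$ over $u\in U$ and take expectations. By (GNZ), the last term contributes $E'[g^2;\,n_U\ge1]$. Hence

$$E'\Big[\omega g^2\int_U\lambda'\,d\nu\Big]\le Q'(g).\tag{4}$$

For a Poisson target this already gives (c).

In general, let $U'=U$ for $\pi$, and $U'=U\setminus I(v)$ for $\pi_v$. For $u\in U'$, Condition 1 gives $\lambda'(x,u)\ge\delta\beta(u)\mathbf 1\{n_{I(u)}=0\}$. Apply Lemma 2 to the set $I(u)$, and integrate over $u\in U'$ against $\beta\,d\nu$. Using (4) and the symmetry of the interaction relation,

$$(\beta(U)-\varepsilon)\,E'[\omega g^2]\le e^{2\varepsilon}\big(\delta^{-1}Q'(g)+2\varepsilon\,\mathcal G'(g)\big).$$

Together with $E'[\omega g^2]\le Q'(g)$, this proves (c).

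**Proof of (d).** Let $\omega=\mathbf 1\{n\le4N\}/(n_U+2)$, which is nonincreasing. Apply (3) first to $\psi=d_u\omega\le2N$, noting that $\int d_u\,\beta(u)\,\nu(du)=\sum_{y\in x}m(y)$. Then apply it to $\psi=m(u)\omega\le N/2$. We get

$$E'[2s\,\omega g^2]\le2E'\Big[\omega g^2\sum_{y\in x}m(y)\Big]+4N\mathcal G'(g)\le4M\,E'[\omega g^2]+6N\mathcal G'(g).$$

We conclude with (c). ∎

## 7 Proof of Propositions 1 and 2

We fix $v$ and write $\beta,m,d$ for $\beta(v),m(v),d_v$.

### 7.1 Upper bounds

For all three algorithms, $1/c\le C(n+1+\beta)$. Lemma 3(a) then gives

$$[1/c]_v\le C(N+\beta).\tag{5}$$

With Lemma 1, this settles Algorithm A.

For Algorithm B,

$$\frac1c\le C\Big(n+2+\min\Big\{\beta,\frac{2s+na\beta}{d}\Big\}\Big).$$

For $y\ge0$ we have $\min(\beta,y/d)\le(2\beta+y)/(d+2)$, where $y/0=\infty$. Therefore

$$\frac1c\le C\Big(n+2+\beta\,\mathbf 1\{n>4N\}+\frac{(4Na+2)\beta}{d+2}+\frac{2s\,\mathbf 1\{n\le4N\}}{d+2}\Big).$$

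We bound each term by Lemma 3 with $U=V(v)$. In particular, $[\mathbf 1\{n>4N\}]_v\le2/N\le4/(1+m)$. The result is

$$[1/c]_v\le C\Big(N+\frac{M+Na\beta+\beta}{1+m}\Big).\tag{6}$$

For Algorithm C the term in $s$ is absent, so (6) holds without $M$. Taking the smaller of (5) and (6) and applying Lemma 1 gives the upper bound in (1).

### 7.2 Lower bounds

Lemma 2 with $g=\omega=1$ gives $\rho(v)\ge\delta e^{-2\varepsilon}\beta(v)$. The integral $\int E_v[c]\,\rho\,d\nu$ is the stationary probability of a death, so it is at most $\frac12$. Lemma 1 thus gives $\tau\ge2\int\rho\,d\nu\ge N/C$.

Let $\hat c$ be obtained from $c$ by replacing $\lambda$ with $\beta$. The product $\lambda c$ is nondecreasing in $\lambda$, so

$$E_v[c]=\frac{E[\lambda c]}{\rho(v)}\le C\,E[\hat c].$$

Since $\hat c_0\le1/\beta$, Algorithm A is settled.

For the other two algorithms we need the bounds

$$E\frac1{n+1}\le\frac CN,\qquad E\frac1{s+n+1}\le\frac CM .\tag{7}$$

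The first is Lemma 3(c) with $U=S$ and $g=1$. For the second, put $\omega=1/(s+n+1)$. Adding two points increases $s$ by at most $2n+1$, so it divides $\omega$ by at most 4. Apply (GNZ) twice, and keep only the pairs $u\sim u'$ that do not interact:

$$2\ge E[2s\,\omega]\ge\frac{\delta^2}4\iint_{u\sim u',\ u'\notin I(u)}\beta(u)\beta(u')\,E[\omega;\,n_{I(u)\cup I(u')}=0]\ \nu(du)\nu(du').$$

By Lemma 2, the right side is at least $\frac14\delta^2e^{-4\varepsilon}(M-\varepsilon N)E\omega$. The first bound in (7) gives $N\,E\omega\le C$, and the second bound follows.

Now suppose that $a\beta\ge1$. By (GNZ) and (7),

$$E\hat c_{\rm B}\le E\Big[\frac{2d}{2s+na\beta};\,d\ge1\Big]\le E\frac{2m}{2s+(n+1)a\beta}\le Cm\min\Big(\frac1M,\frac1{Na\beta}\Big).$$

In the same way, $E\hat c_{\rm C}\le Cm/(Na\beta)$. Hence $E_v[c]\le C/t_X(v)$, and Lemma 1 gives the lower bound in (1).

Finally, let $Na\ge1$. Then $\beta/(1+m)\le t_X$ everywhere. Where $a\beta<1$, we have $t_X\le\beta<N$. Both sides of (1) therefore reduce to $T_X$, and Proposition 1 is proved. ∎

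### 7.3 Regular activities

From $2\beta(u)\beta(v)\le\beta(u)^2+\beta(v)^2$ we get $M\le a\|\beta\|_2^2$. Using $m\ge a\beta/\kappa$,

$$t_{\rm B}\le\min\Big\{\beta,\ \frac{\kappa\|\beta\|_2^2}{\beta}+\kappa N\Big\}\le\sqrt\kappa\,\|\beta\|_2+\kappa N,\qquad t_{\rm C}\le\kappa N,\qquad\frac\beta{1+m}\le\frac\kappa a .\tag{8}$$

Since $N\le\|\beta\|_2$, both upper bounds of Proposition 2 follow from (1). So does the lower bound for C.

By continuity and connectedness, the set $\{\|\beta\|_2\le\beta\le2\|\beta\|_2\}$ has positive measure. On this set, $a\beta\ge1$ and $m\le2\kappa a\|\beta\|_2$. Moreover $M\ge a\|\beta\|_2^2/\kappa$. Hence $t_{\rm B}\ge\|\beta\|_2/(2\kappa^2)$ there, which gives the lower bound for B. ∎

## 8 Proof of the exact constants

The target is now Poisson, so $\pi_v=\pi$ and $K=1$. Constants $C'$ may depend on $w,a,p$, but not on $v$ or $N$. We have

$$Nc_0=\frac1{\max\big(\frac{n+1}N,w\big)},\qquad Nc_{\rm B}=\frac{d_v/(Na)}{\max\big(\frac{2s+2d_v}{N^2a},\frac{nw}N\big)},\qquad Nc_{\rm C}=\min\Big(\frac N{n+1},\frac{d_v}{naw}\Big),\tag{9}$$

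the last two being zero when $d_v=0$.

### 8.1 Lower bound on $\tau$

By the law of large numbers, $n/N\to1$, $d_v/N\to a\bar w(v)$ and $2s/N^2\to aq$ in probability. The quantities in (9) are bounded, because $d_v\le n$. Thus $2N\,E[c(\cdot,v)]\to\gamma_X(v)$ for every $v$. Lemma 1, applied along any sequence $N\to\infty$, gives $\liminf\tau/N\ge2/\inf\gamma_X$.

### 8.2 Upper bound on $\tau$

We use the Poisson covariance identity [14, Theorem 20.2]. For square integrable $F,G$ with square integrable differences,

$$\operatorname{Cov}(F,G)=E\int\!\!\int_0^1 D_uG\;P_t(D_uF)\,dt\ \beta(u)\,\nu(du),$$

where the $P_t$ are Markov operators. If $|D_uF|\le1$, it follows that $|\operatorname{Cov}(F,G)|\le E\int|D_uG|\,\beta\,d\nu$.

Fix a small $\eta\in(0,1)$. Take $G=\phi g^2$, where $\phi$ is $(F-EF)/(\eta N)$ truncated to $[-1,1]$. Then

$$|D_uG|\le\frac{g^2}{\eta N}+2|g||D_ug|+(D_ug)^2 .$$

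Since $(F-EF)\phi\ge\eta N\,\mathbf 1\{|F-EF|\ge\eta N\}$, we deduce

$$\big[\mathbf 1\{|F-EF|\ge\eta N\}\big]\le\frac{\eta^{-1}+\sqrt N+1}{\eta N}.\tag{10}$$

We apply (10) to $F=n$, to $F=d_v$, and to

$$F=\frac1{2N}\max\{s(y):\ y\subseteq x,\ n(y)\le2N\}.$$

This last function satisfies $0\le D_uF\le1$ and $EF\le M/(4N)$. It equals $s/(2N)$ when $n\le2N$. Consequently the event

$$\Omega_v=\{n\le(1+\eta)N,\quad d_v\ge m(v)-\eta N,\quad 2s\le M+4\eta N^2\}$$

satisfies $[\mathbf 1_{\Omega_v^c}]=O(N^{-1/2})$, uniformly in $v$.

For $N\ge1/\eta$, (9) gives $2Nc\ge\gamma_X(v)-C'\eta$ on $\Omega_v$. Everywhere we have $1/c\le C'(N+n\mathbf 1\{n>4N\})$. With Lemma 3(b),

$$[1/c(\cdot,v)]\le\frac{2N}{\inf\gamma_X-C'\eta}+O(\sqrt N).$$

Here $\inf\gamma_X\ge(1-p)/\sup w>0$. Apply Lemma 1, let $N\to\infty$, and then let $\eta\to0$. This proves Proposition 3. ∎

### 8.3 Proof of the corollary

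Put $\ell=\|w\|_2$. As $r\to0$, $\bar w\to w$ uniformly and $q\to\ell^2$. Statements 1 and 3 follow at once. Moreover $\gamma_{\rm B}$ converges uniformly to $\Gamma(w)$, where

$$\Gamma(z)=\frac{1-p}{\max(1,z)}+p\min\Big(1,\frac z{\ell^2}\Big).$$

Since $\ell\ge2$, the density $w$ is not constant, and $\ell$ lies in the interior of its range. For every $p$,

$$\Gamma(\ell)=\frac1\ell,\qquad\Gamma'(\ell)=\frac{2p-1}{\ell^2}.$$

If $p\ne\frac12$, the infimum of $\Gamma(w)$ is therefore smaller than $1/\ell$.

If $p=\frac12$, then $\Gamma(z)=\frac12(1/z+z/\ell^2)\ge1/\ell$ on $[1,\ell^2]$, and $\Gamma\ge\frac12\ge1/\ell$ elsewhere. The infimum is then exactly $1/\ell$. ∎

## 9 Toy examples

**Three different orders.** On the unit two-dimensional torus, take $\beta(v)=k^2(1+k^2e^{-k|v|})$ with $k\ge2$, and use balls of radius $1/k$. Then $N\asymp k^2$ and $Na\ge1$. Condition 2 holds with $\kappa=e$, because $\log\beta$ is $k$-Lipschitz. For the Poisson target,

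$$\tau_{\rm A}\asymp N^2,\qquad\tau_{\rm B}\asymp N^{3/2},\qquad\tau_{\rm C}\asymp N .$$

The same orders hold with a hard core distance $1/(4k^2)$, since then $\varepsilon<\frac12$.

**Two-valued activities.** If $\beta$ takes two values, the lower one is at most $N$ and the upper one is at least $\|\beta\|_2^2/N$. When $m\ge a\beta/\kappa$ and $Na\ge1$, the first inequality of (8) gives $\tau_{\rm B}\le CK\kappa N$. The $L^2$ bottleneck thus needs intermediate levels, which the two-valued test intensities of [13] do not have.

**The last term of (1) cannot be dropped.** Let $\nu(U)=a$, take the Poisson target with $\beta=(N/a)\mathbf 1_U$, and relate two points when both lie in $U$. Then $t_{\rm B},t_{\rm C}\le2N$. However, the chain leaves the empty configuration with probability at most $a/2$. The indicator of that configuration gives $\tau\ge2(1-e^{-N})/a$, which is much larger than $N$ when $Na$ is small.

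## Conclusion

Under the conditions of Proposition 2, and up to the factor $K$, birth or death in a neighborhood lowers the relaxation time from the $L^\infty$ norm of the activity to its $L^2$ norm. The remaining loss comes from choosing the deleted point through a pair. A uniform choice reaches the $L^1$ norm, which is optimal for Poisson targets among reversible samplers that add or remove one point at a time.

These results concern the spectral gap at a fixed temperature. We have not determined sharp total variation mixing times from a given start. Nor have we determined what the move gains for strongly interacting targets, where $K$ is large.

## References

[1] L. Bertini, N. Cancrini and F. Cesi. The spectral gap for a Glauber-type dynamics in a continuous gas. *Ann. Inst. H. Poincaré Probab. Statist.*, 38, 2002.

[2] D. Chafaï and A. Joulin. Intertwining and commutation relations for birth-death processes. *Bernoulli*, 19, 2013.

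[3] Chan Yoon Jun. Witten Laplacian method for Gibbs point processes: exponential decay of correlations. arXiv:2612.28431, 2026.

[4] C. J. Geyer and J. Møller. Simulation procedures and likelihood inference for spatial point processes. *Scand. J. Statist.*, 21, 1994.

[5] A. Göbel, M. Jenssen, M. Michelen, M. Pappik, W. Perkins and L. Schiller. Uniqueness, analyticity and mixing for Gibbs point processes via spectral gaps. arXiv:2606.28009, 2026.

[6] B. Helffer and J. Sjöstrand. On the correlation for Kac-like models in the convex case. *J. Stat. Phys.*, 74, 1994.

[7] Yu. Kondratiev, T. Kuna and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*, 18, 2013.

[8] Yu. Kondratiev and E. Lytvynov. Glauber dynamics of continuous particle systems. *Ann. Inst. H. Poincaré Probab. Statist.*, 41, 2005.

[9] A. Kuchukova, S. S. Vempala and D. J. Zhang. Sampling sphere packings with continuum Glauber dynamics. arXiv:2601.18748, 2026.

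[10] M. Lindsey, J. Weare and A. Zhang. Ensemble Markov chain Monte Carlo with teleporting walkers. *SIAM/ASA J. Uncertain. Quantif.*, 10, 2022.

[11] J. S. Liu. Metropolized independent sampling with comparisons to rejection sampling and importance sampling. *Stat. Comput.*, 6, 1996.

[12] Y. Lu, J. Lu and J. Nolen. Accelerating Langevin sampling with birth-death. arXiv:1905.09863, 2019.

[13] M. Ortner, X. Descombes and J. Zerubia. Improved RJMCMC point process sampler for object detection on images by simulated annealing. *INRIA Research Report 4900*, 2003.

[14] G. Last and M. Penrose. *Lectures on the Poisson Process.* Cambridge University Press, 2017.
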